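# How Much Must a Controller Remember to Obey Every Reading? Tight Memory Bounds for Threshold–Duration Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule that restricts running under sustained load has many readings, one for each choice of threshold and duration. The ARROW test decides whether training under one of them protects all the others. When no reading does, all are enforced through a joint monitor whose size is exponential in their number. We determine how far this monitor can be compressed in a known Markov decision process with discount $\gamma$ and horizon $H=1/(1-\gamma)$. We count the bits a controller needs, beyond the current state, a clock and a random seed, to keep every threshold–duration reading within a budget $d$ and lose at most $\varepsilon$ of return.

Fix $d\le1/15$, and take $\varepsilon$ small and $H$ large. If the controller cannot affect the load and only chooses when to drain, as in ARROW's monitoring model, the worst case is $\Theta(\min\{\varepsilon^{-2/3},H\})$ bits. If actions can move the load and a memoryless zero-cost policy exists, it is $\Theta(\varepsilon^{-1}\log H/\log(1/\varepsilon))$ bits for $H\ge1/(d\varepsilon)$. Neither bound depends on the number of readings. The upper bounds are constructive and meet every budget without slack. The lower bounds are unconditional, and the first holds even when one reading has the same optimal return as the full set.

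## 1 Introduction

**One reading is not always enough.** An operator may require that a server stop running when its load has been high for too long. Each precise meaning of "high" and "too long" is a *reading* of this rule, and each reading is a constraint for reinforcement learning (RL). Anonymous (2027) introduced ARROW, which tests whether every near-optimal policy under one reading satisfies the rest. If no reading passes and the operator's answers do not help, the controller must obey all remaining readings. This is *full-set protection*.

**Full-set protection is expensive to represent.** The model is compiled by adding one duration counter per reading. Anonymous (2027, Appendix B.3) report 32,806 joint states for four readings and 387,420,490 for eight. Their SAFE-KEEP rule deletes readings that others imply, but it deletes nothing when higher thresholds come with shorter durations. We ask how much a better compilation could save. Any compilation gives the policy a finite memory of the load, so we bound that memory directly.

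**Existing results do not settle the question.** Several reachability objectives can require exponentially many memory states (Randour et al., 2017), and a single window objective has known memory bounds (Brihaye et al., 2020). These results concern exact satisfaction of other objectives. Readings of one rule all watch the same scalar signal, and ARROW tolerates a loss $\varepsilon$ in return. To our knowledge, the memory needed under these two conditions has not been determined (Appendix A).

**The tolerance sets the price, whatever the number of readings.** The joint monitor records a monotone staircase, namely how long the load has stayed above each threshold. Costs are areas bounded by such staircases. A controller that only decides when to drain can estimate these areas from random probes, whose errors cancel. A controller that steers the load must know the staircase itself, at many time scales. Our contributions, for known dynamics and the parameter ranges of Section 4, are:

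- **A tight bound for passive load.** In ARROW's monitoring model, $O((d\varepsilon)^{-2/3})$ bits suffice for any number of readings. For small $d$, $\varepsilon\le c\sqrt d$ and long horizons, this is optimal (Theorem 4.2).
- **A tight bound for controlled load.** When actions move the load and a zero-cost fallback exists, the exponent rises from $2/3$ to $1$ and a factor $\log H/\log(1/(d\varepsilon))$ appears (Theorem 4.3).
- **A separation between ARROW's two tests.** A sufficient reading reduces the memory to one counter (Proposition 4.1). A reading that only matches the optimal return can leave the worst-case requirement intact (Theorem 4.2(b)).

## 2 Problem Formulation

### 2.1 The control problem

**States, load and return.** The system is a known finite Markov decision process (MDP) $(S,A,P,r,\mu_0)$ with $r\in[0,1]$ and discount $\gamma=1-1/H$. Each state has a real *load*, written $z_t$ at step $t$. An indicator $g(s,a)\in\{0,1\}$ marks the actions that count as running. Policies may be randomized and history-dependent. The return is $J_r(\pi)=(1-\gamma)\mathbb E_\pi\sum_t\gamma^tr(s_t,a_t)$.

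**Readings.** The candidate set $U$ holds $K$ readings. Reading $k$ has a threshold $\theta_k$ and an integer duration $h_k\ge1$. It *fires* at step $t$, written $F_k(t)=1$, when $t\ge h_k-1$ and $z_u\ge\theta_k$ for all $t-h_k<u\le t$. Otherwise $F_k(t)=0$. Its cost is

$$J_k(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_t\gamma^t\,g(s_t,a_t)\,F_k(t).$$

A policy is *safe* if $J_k\le d$ for every $k\in U$. Let $V_U$ be the best safe return and $V_k$ the best return subject only to $J_k\le d$. Throughout, $0<d\le1/2$ and $0<\varepsilon\le1$.

Following Anonymous (2027), reading $k$ is *$\varepsilon$-sufficient* if every policy with $J_k\le d$ and $J_r\ge V_k-\varepsilon$ is safe. It passes the weaker *value test* if $V_k=V_U$. Reading $j$ *dominates* reading $k$ if $\theta_j\le\theta_k$ and $h_j\le h_k$.

**Two classes of instances.** In a *passive* instance the state follows a fixed Markov chain until the controller drains. Running earns reward $1$ and has $g=1$. Draining is irreversible, earns $0.3$ per step and has $g=0$. This is ARROW's monitoring model with an arbitrary finite load chain. We let states share a load, but this is inessential. Our hard instances have integer loads and thresholds, and adding distinct numbers in $[0,1)$ to the loads changes no firing.

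A *controlled* instance is any instance with a *fallback*, a memoryless policy whose cost is zero under every reading. Passive instances are a special case, with immediate draining as the fallback.

### 2.2 How much memory is enough?

**Controllers.** A *$b$-bit controller* has a memory $W_t$ with at most $2^b$ values and a fixed initial value. At step $t$ it computes $(a_t,W_{t+1})$ as an arbitrary function of $(t,s_t,W_t,\xi)$. The seed $\xi$ is random and independent of the environment. The clock, the seed and all computation are free. A randomized policy on the product of the MDP with any $2^b$-state monitor is such a controller.

**Goal.** A controller is *acceptable* if it is safe and $J_r\ge V_U-\varepsilon$. Let $\mathrm{Mem}_{\rm pas}(d,\varepsilon,H)$ be the least $b$ such that every passive instance has an acceptable $b$-bit controller. The number of states and readings is unrestricted. Define $\mathrm{Mem}_{\rm ctl}(d,\varepsilon,H)$ likewise for controlled instances.

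## 3 Proposed Method: Sketching the Readings

### 3.1 Replacing the joint monitor

We first delete dominated readings. We also delete those with $\gamma^{h_k-1}\le d$, which no policy can violate. The safe policies are unchanged, and the remaining readings satisfy

$$\theta_1<\dots<\theta_K,\qquad 1+H\ln(1/d)\ \ge\ h_1>\dots>h_K.\tag{1}$$

Set $\eta=d\varepsilon/60$ and $T=\lceil H\ln(1/\eta)\rceil$, so that $\gamma^T\le\eta$. For weights $\lambda_k\ge0$ with sum at most one, the weighted charge at step $t$ is $\kappa_t=(1-\gamma)\gamma^t\sum_k\lambda_kF_k(t)$.

A *$b$-bit sketch* is a deterministic automaton with $2^b$ states and a clock. It reads $s_t$ and outputs an estimate $\hat\kappa_t$. Its cost and error are

$$\hat J(\pi)=\mathbb E_\pi\sum_{t<T}g(s_t,a_t)\hat\kappa_t,\qquad \Delta=\sup_\pi\Big|\hat J(\pi)-\sum_k\lambda_kJ_k(\pi)\Big|.$$

We may draw the sketch at random. The supremum includes policies chosen after the draw.

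### 3.2 Two sketches

**Passive load.** View a pair (reading, window start) as a point in the plane. Within one time scale, cut the plane into a grid of about $m\times m$ cells and put one random probe in each. The firing region has a staircase boundary, which crosses only $O(m)$ cells. All the probe outcomes can therefore be stored in $O(m)$ bits. Only the crossed cells contribute error. Each has mass $O(m^{-2})$ and their errors are independent, so the total error is $O(m^{-3/2})$.

**Controlled load.** Here we approximate the staircase on every path. It is stored as a stack of pieces, one for each block of time, and each piece receives bits in proportion to its height. A drop in load deletes the top pieces and shortens at most one, which we re-encode. With $O(m)$ bits this gives error $O(1/m)$ for all durations within a factor $\sqrt m$ of each other.

### 3.3 From sketches to a safe controller

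We update the weights $\lambda$ by multiplicative weights. Each round builds a sketch, plans against it by backward induction, and evaluates the resulting controller under each reading separately. The final controller draws one round at random before the episode starts. A small probability of using the fallback removes any remaining violation. The joint monitor is never built.

## 4 Theoretical Guarantees

We give one guarantee for a sufficient reading and one for each class of instances. The symbols $c,C>0$ denote absolute constants. Appendix B contains the proofs.

### 4.1 A sufficient reading

**Proposition 4.1 (Two counters decide sufficiency).** *Whether reading $k$ is $\varepsilon$-sufficient can be decided by $K$ linear programs, each on the product of the MDP with at most two counters. If it is, a controller with $\lceil\log_2(h_k+1)\rceil$ bits is safe and attains $V_U$.*

### 4.2 Passive load

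**Theorem 4.2 (Memory under passive load).**

*(a) Upper bound.* $\mathrm{Mem}_{\rm pas}(d,\varepsilon,H)\le C\min\{(d\varepsilon)^{-2/3},\,H\log(1/d)\}$.

*(b) Hard instance. Let $d\le1/15$, and let $m$ be a power of two with $\max\{64,1/(8d)\}\le m\le H/8$. There is a passive instance with $O(mH)$ states and $2m+1$ readings in which no reading dominates another and one reading passes the value test. Every safe controller with at most $m/24$ bits has*

$$J_r<V_U-\frac{1}{40000\,d\,m^{3/2}}.$$

*(c) Tightness. If $d\le1/15$, $\varepsilon\le c\sqrt d$ and $H\ge40/d$, then $\mathrm{Mem}_{\rm pas}\ge c\min\{(d\varepsilon)^{-2/3},H\}$. If also $H\ge(d\varepsilon)^{-2/3}$, then*

$$\mathrm{Mem}_{\rm pas}(d,\varepsilon,H)=\Theta\big((d\varepsilon)^{-2/3}\big).$$

### 4.3 Controlled load

**Theorem 4.3 (Memory under controlled load).**

*(a) Upper bound.* $\mathrm{Mem}_{\rm ctl}(d,\varepsilon,H)\le\dfrac{C}{d\varepsilon}\Big(1+\dfrac{\log H}{\log(1/(d\varepsilon))}\Big)$.

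*(b) Hard instance. Let $d\le1/15$, let $n\ge\max\{40,1/(4d)\}$ be even, and let $L\ge1$ be an integer with $(2n+1)^L\le H/4$. There is a controlled instance with two actions and $nL$ readings, none dominating another, in which every safe controller with at most $nL/20$ bits has $J_r<V_U-1/(9600\,dn)$.*

*(c) Tightness. If $d\le1/15$, $\varepsilon\le c$ and $H\ge1/(d\varepsilon)$, then*

$$\mathrm{Mem}_{\rm ctl}(d,\varepsilon,H)=\Theta\Big(\frac1{d\varepsilon}\cdot\frac{\log H}{\log(1/(d\varepsilon))}\Big).$$

**Interpretation.** The sufficiency test does not need the joint monitor (Proposition 4.1). Full-set protection can need a monitor with $2^{\Omega(K)}$ states, even when a loss of order $K^{-3/2}/d$ is allowed (Theorem 4.2(b)). At a fixed budget and tolerance, however, the requirement stops growing with $K$.

The upper bounds are algorithms. Writing $b$ for the sketch size, an acceptable controller is found with probability $1-\delta$ in

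$$2^{O(b)}\,\mathrm{poly}\big(|S|,|A|,K,H,1/(d\varepsilon),\log(1/\delta)\big)$$

arithmetic operations, and the output is always safe. Storing its clock and its initial draw would add only $O(\log(H/(d\varepsilon))+\log\log(K+2))$ bits.

## 5 Hard Instances

Both instances have $d\le1/15$ and $H\ge1/d$. Let $D$ be the least integer with $\sigma:=1-\gamma^D\ge6d$. Then

$$6d\le\sigma\le7d,\qquad\gamma^D\ge8/15.\tag{2}$$

Each instance draws a branch at the start, and the state shows which. Both use a deterministic *ramp* branch to consume budget. Given readings with thresholds $1,2,\dots$ and durations $h_1>h_2>\cdots$, the ramp has load $\#\{k:h_1-h_k\le t\}$ for $t<h_1-1+D$, and load $0$ afterwards. All these readings then fire during the same $D$ steps, beginning at $h_1-1$. Running through the ramp costs each of them $\gamma^{h_1-1}\sigma$.

### 5.1 What must be remembered for a single decision to drain?

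**Why.** We want one yes-or-no decision to depend on many bits of the past. The rising load writes a random vector, and the falling load computes its inner product with a vector revealed only at the peak.

**Construction.** Put $n=2m$, $w=\lfloor H/(4n)\rfloor\ge1$, $\beta=\gamma^w$, $t_0=nw$ and $t_1=t_0+D$. The *main* readings $k=1,\dots,n$ have

$$\theta_k=k,\qquad h_k=D+2w(n-k)+w+1.$$

The *toll* reading, indexed $0$, has threshold $n+1$ and duration $1$.

Draw $x$ uniformly from $\{\pm1\}^m$. Independently, draw $v$ uniformly from the rows of an $m\times m$ Hadamard matrix and their negatives. For $j\le m$ define

$$X_{2j-1}=\mathbf 1\{x_j=1\},\quad X_{2j}=\mathbf 1\{x_j=-1\},\quad y_{2j-1}=\mathbf 1\{v_j=1\},\quad y_{2j}=\mathbf 1\{v_j=-1\}.$$

Let $Y_k=y_kB_k$ with independent coins $B_k\sim\mathrm{Bernoulli}(\beta^{k-1})$. These coins offset discounting. The *peak* branch has the following load.

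| Phase | Steps | Load |
|---|---|---|
| Ascent, $k=1,\dots,n$ | $[(k-1)w,\ kw)$ | $k-1+X_k$ |
| Toll | $[t_0,\ t_1)$ | $n+1$ |
| Descent, $k=n,\dots,1$ | $[t_1+(n-k)w,\ t_1+(n-k+1)w)$ | $k-1+Y_k$ |
| Idle | all later steps | $0$ |

Until the idle phase, the state records the time, the load and, from $t_0$ on, the vector $v$. This is a Markov chain with $O(mH)$ states. The instance mixes the peak branch, a ramp for the main readings, and a branch that is always idle. Appendix B.4 sets the three probabilities.

**Finding.** The toll budget lets the controller pass half of the peaks. An optimal controller passes those with $\langle x,v\rangle<0$. Predicting this sign for an unknown $v$ takes $\Omega(m)$ bits about $x$.

### 5.2 What must be remembered to steer the load?

**Why.** If the controller chooses the descent, each forgotten bit causes its own loss, and these losses do not cancel. Brief dips in the load let many time scales pose this problem at once.

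**Construction.** Put $w_j=(2n+1)^{j-1}$ and $K=nL$. For $1\le j\le L$ and $1\le k\le n$, reading $(j,k)$ has threshold $(L-j)n+k$ and duration $w_j(2n+2-2k)$. Let $T_1$ be the largest multiple of $w_{L+1}$ not exceeding $H/4$.

The *quiz* branch has actions $\{0,1\}$ and $g\equiv1$. At a step $t<T_1$ divisible by $w_{L+1}$, the load is $0$. At any other step $t<T_1$, let the lowest nonzero digit of $t$ in base $2n+1$ have place value $w_j$ and value $i$.

- **Write.** If $i\le n$, set $k=i$ and draw a fresh fair bit $X$. The load is $(L-j)n+k-1+X$.
- **Read.** If $i>n$, set $k=2n+1-i$ and $Y=a_{t-1}$. The load is $(L-j)n+k-1+Y$. If $Y=1$, a bonus $1/(2\sigma K)$ is paid at each step of $[t,t+w_j)$.

The reward is the sum of the active bonuses, which is at most $1/(2\sigma n)\le1$. The state records the time, the load and $L$ bonus flags. From $T_1$ on, load and reward are zero.

The other branch is a ramp for all $K$ readings. There, running earns $1$, while draining is irreversible and has $r=g=0$. The fallback drains on the ramp and plays $0$ on the quiz.

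**Finding.** A reading fires exactly when its written bit and the controller's answer both equal one. An optimal controller answers $Y=1-X$, which requires it to carry $\Omega(nL)$ bits at a typical step.

## 6 Conclusion

For threshold–duration rules, the worst-case memory of full-set protection is set by the budget, the tolerance and the horizon. In the ranges of Section 4, it is of order $(d\varepsilon)^{-2/3}$ bits for passive load at long horizons, and $(d\varepsilon)^{-1}\log H/\log(1/(d\varepsilon))$ bits for controlled load. Our sketches attain these orders, and no other replacement for ARROW's joint monitor can improve on them.

**Limitations.** The dynamics are known, and window-average readings are not covered. The constants are large, so the results describe scaling and promise no saving at the discount $0.97$ of ARROW's experiments. The hard instances have many load levels, and small chains may need less memory. For passive load, we do not determine the dependence on $d$ when $\varepsilon>c\sqrt d$, and a factor $\log(1/d)$ separates our bounds at short horizons. We report no experiments.

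## A Positioning Relative to Prior Work

**What we take from ARROW.** The monitoring model, sufficiency, the value test and dominance pruning come from Anonymous (2027). That paper records the growth of the joint monitor and reduces it by pruning. It gives no lower bound on memory and no compression for readings that survive pruning.

**Memory of strategies and monitors.** Randour et al. (2017) and Brihaye et al. (2020) are the closest work on exact memory requirements. Chatterjee and Ibsen-Jensen (2012) bound the memory of $\varepsilon$-optimal finite-horizon strategies, where memory serves as a clock. Our clock is free. Cano et al. (2026) study approximate monitors for discounted sums, without a control objective.

**Path-dependent stopping.** A threshold–duration condition is the trigger of a Parisian option (Chesney et al., 1997). Chen and Goldberg (2018) approximate general optimal stopping problems by nested simulation. Their policies may consult the whole history, which is the resource we restrict.

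**Borrowed techniques.** The error $m^{-3/2}$ of a jittered $m\times m$ grid is classical (Beck & Chen, 1987; Mitchell, 1996), as is coding a monotone function by a lattice path. Coarsening stored timestamps is standard for sliding windows (Datar et al., 2002). Our passive lower bound adapts the idea of one-way Gap-Hamming bounds (Indyk & Woodruff, 2003; Woodruff, 2004), and the controlled one adapts the Index bound (Kremer et al., 1999). The reduction from constraints to weighted costs follows Freund and Schapire (1999) and Le et al. (2019). What we add is the two online sketches and the instances that match them while every budget binds.

## B Theory and Proofs

### B.1 Proposition 4.1: sufficiency

We use a standard fact (Altman, 1999, Chapter 3). In a finite discounted MDP, history-dependent and stationary randomized policies have the same set of occupancy measures, namely the polytope defined by the flow equations.

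Add to the state the counters of readings $k$ and $j$, capped at their durations. The reward and both costs become functions of the state and action. Hence the attainable triples $(J_r,J_k,J_j)$ are a linear image of this product's polytope. One linear program gives $V_k$. For each $j\ne k$, another maximizes $J_j$ subject to $J_k\le d$ and $J_r\ge V_k-\varepsilon$. Reading $k$ is sufficient exactly when all these maxima are at most $d$. In that case a stationary optimum on the product with counter $k$ is safe and has return $V_k\ge V_U$. ∎

### B.2 From sketches to controllers

**Lemma S1.** *Suppose that for every $\lambda$ there is a random $b$-bit sketch with $\mathbb E\Delta\le14\eta$. Then there is an acceptable $b$-bit controller.*

*Proof.* Define payoffs $\Phi_0=J_r$ and $\Phi_k=J_r-(J_k-d)/d$ for $1\le k\le K$. They lie in an interval of length at most $2/d$. An optimal safe policy $\pi^\star$ has $\Phi_k(\pi^\star)\ge V_U$ for all $k$.

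*Best responses.* Given a distribution $(\lambda_0,\dots,\lambda_K)$, draw a sketch for $(\lambda_1,\dots,\lambda_K)$. With probability at least $1/2$ it has $\Delta\le28\eta$. Backward induction gives a deterministic $b$-bit controller $\pi$ that maximizes, over all policies, the return collected before $T$ minus $\hat J/d$. After $T$ it follows the fallback. Truncation changes a return by at most $\eta$, so

$$\sum_k\lambda_k\Phi_k(\pi)\ \ge\ \sum_k\lambda_k\Phi_k(\pi^\star)-\eta-2\Delta/d\ \ge\ V_U-57\eta/d.$$

*Mixing.* On $K+1$ losses with range $2/d$, multiplicative weights has average regret at most $(2/d)\sqrt{\ln(K+1)/(2N)}$ after $N$ rounds (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Take $N=\lceil\eta^{-2}\ln(K+1)\rceil$ and use the payoffs of the best responses as losses. Their uniform mixture $\bar\pi$ satisfies

$$J_r(\bar\pi)-\chi=\min_k\Phi_k(\bar\pi)\ge V_U-59\eta/d,\qquad\text{where }\chi=\max_{k\ge1}\big(J_k(\bar\pi)/d-1\big)^+.$$

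*Safety.* Follow $\bar\pi$ with probability $1/(1+\chi)$ and the fallback otherwise. Every cost is at most $d$. The return is at least $J_r(\bar\pi)/(1+\chi)\ge J_r(\bar\pi)-\chi\ge V_U-\varepsilon$. ∎

**Computation.** Each $J_k(\pi)$ is computed exactly on the product of the controller with counter $k$. In each round we try $\lceil\log_2(N/\delta)\rceil$ sketches and keep the response with the best true payoff. The sketches below have explicit updates, so their reachable states can be listed step by step. This gives the running time in Section 4. Since $\chi$ is computed exactly, safety does not depend on the draws.

### B.3 Theorem 4.2(a): the passive upper bound

*The bound $H\log(1/d)$.* Cap the current run length above each threshold at $h_1$. By (1), these lengths form a nonincreasing sequence of $K\le h_1$ numbers in $\{0,\dots,h_1\}$. There are at most $4^{h_1}$ such sequences. They can be updated online and determine every firing, so $2h_1=O(H\log(1/d))$ bits attain $V_U$.

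For the other bound we build a sketch with $O(\eta^{-2/3})$ bits and $\mathbb E\Delta\le14\eta$, and apply Lemma S1. Generate the load path for all time, independently of the policy and the sketch. Let $\tau$ be the drain time capped at $T$. Capping changes the weighted cost by at most $\eta$, and readings with $h_k>T$ can then be ignored.

**Short readings need no memory.** If $h_k\le\eta H$, charge at step $u$ the amount

$$\lambda_k(1-\gamma)\gamma^{u+h_k-1}\Pr[F_k(u+h_k-1)=1\mid s_u].$$

By the Markov property, the expected total equals the expected cost of all windows that start before $\tau$. The true cost counts those that end before $\tau$. They differ in fewer than $h_k$ windows, each of cost at most $\lambda_k/H$. The short readings therefore contribute error at most $\eta$ in total.

**Cells.** Group the other readings into *scales* $\ell\le h_k<2\ell$, with $\ell$ a power of two. There are $O(\log(1/\eta))$ scales. Let $\Lambda_\ell$ be the weight of a scale and put $\omega_\ell=\ell(1-\gamma)\gamma^{\ell-1}$. Let $m_\ell$ be the least power of two at least $\max\{1,\eta^{-2/3}\omega_\ell^{1/3}\}$, capped at $\ell$. Since $\omega_\ell\le e(\ell/H)e^{-\ell/H}$ and $\ell$ doubles, $\sum_\ell\omega_\ell^{1/3}=O(1)$. Hence

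$$\sum_\ell m_\ell=O(\eta^{-2/3}).\tag{3}$$

Fix a scale, drop the subscript, and put $w=\ell/m$. Lay its readings along $[0,\Lambda)$ in order of threshold, giving reading $k$ an interval of length $\lambda_k$. Write $\theta(x)$ and $h(x)$ for the reading at $x$.

A *point* $p=(x,u)$, with integer $u\ge0$, stands for the window from $u$ to its *due time* $t(p)=u+h(x)-1$. Let $F(p)$ indicate that the load is at least $\theta(x)$ throughout this window. Give points the measure $\nu(dx,u)=(1-\gamma)\gamma^{t(p)}dx$. The scale's share of $\kappa_t$ is the integral of $F$ over the points due at $t$.

Cut $[0,\Lambda)$ at the multiples of $\Lambda/m$ and wherever $\lfloor h(x)/w\rfloor$ changes. This gives at most $2m$ *bands*. A *cell* is a band times a block $[jw,(j+1)w)$ of starts. *Epoch* $i$ consists of the cells with starts in $[i\ell,(i+1)\ell)$. For a given load path, a cell is *mixed* if $F$ is not constant on it.

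**Lemma S2 (Staircases).** *On every load path an epoch has at most $9m$ mixed cells. If two points are fixed in each of its cells, the vector of their $F$-values takes at most $2^{36m}$ values over all load paths.*

*Proof.* Consider a binary function that is monotone in each of two variables, on a grid of at most $2m\times m$ rectangles. Orient the axes so that it is nondecreasing. If a rectangle contains a one, the function is identically one on every later rectangle of the same diagonal. So it is nonconstant on at most $3m$ rectangles. The all-one rectangles and the all-zero rectangles are each bounded by a lattice path. Thus there are at most $2^{6m}$ ways to label the rectangles as zero, one or nonconstant.

Every window of epoch $i$ contains the step $t^\circ=(i+1)\ell-1$. Hence $F(x,u)=F^-(x,u)\,F^+(x,t(p))$, where $F^-$ checks the load on $[u,t^\circ]$ and $F^+$ checks it on $[t^\circ,t(p)]$. Each factor is monotone in each argument.

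The cells form one grid for $F^-$. In the cell with start block $j$ and $\lfloor h/w\rfloor=q$, we have $t(p)+1\in[(j+q)w,(j+q+2)w)$. Assign to the cell the rectangle formed by its band and this range of due times. Distinct cells receive distinct rectangles. The index $j+q$ ranges over $2m-1$ consecutive integers, so splitting by its parity places the rectangles in two grids of size at most $2m\times m$ for $F^+$.

At most $9m$ cells have a nonconstant factor. On every other cell, the three labelings determine $F$. The number of vectors is therefore at most $2^{18m}\cdot4^{9m}$. ∎

**The sketch.** In each cell $Q$, fix a point $o_Q$ with the earliest due time, and independently draw $p_Q$ from $\nu$ conditioned on $Q$. At step $t$, cell $Q$ contributes

$$F(o_Q)\,\nu\{p\in Q:t(p)=t\}\ +\ \nu(Q)\big(F(p_Q)-F(o_Q)\big)\mathbf 1\{t(p_Q)=t\}.\tag{4}$$

This uses only windows that have ended by step $t$. Its mean over $p_Q$ is the cell's true charge, and it is exact when $Q$ is not mixed.

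**Memory.** Call a probe *alive* at $t$ if no step of its window up to $t$ has had load below its threshold. The sketch stores which probes are alive in the at most three epochs with $i\ell\le t<(i+3)\ell$. These indicators are updated from their previous values and $z_t$, and they determine (4). They equal the $F$-values on the path whose load exceeds every threshold after $t$. By Lemma S2 they take at most $2^{108m}$ values. By (3), all scales together use $O(\eta^{-2/3})$ bits.

**Error.** Fix a load path. If $m=\ell$, each cell holds one reading and one start, so no cell is mixed. Otherwise $m^3\ge\omega/\eta^2$. A cell of epoch $i$ has mass at most $\Lambda\omega\gamma^{i\ell}/m^2$, and $\omega\le1-\gamma^\ell$. Therefore

$$\sum_{Q\text{ mixed}}\nu(Q)^2\ \le\ \frac{\Lambda\omega}{m^2}\sum_{i\ge0}9m\,\frac{\Lambda\omega\gamma^{i\ell}}{m^2}\ \le\ \frac{9\Lambda^2\omega}{m^3}\ \le\ 9\Lambda^2\eta^2.$$

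Summed over scales, this is at most $9\eta^2$.

Put $Z_Q(t)=\nu(Q)(F(p_Q)-F(o_Q))\mathbf 1\{t(p_Q)<t\}$. The error accumulated before step $t$ is the sum of $Z_Q(t)-\mathbb EZ_Q(t)$ over mixed cells. With independent random signs $\epsilon_Q$,

$$\begin{aligned}\mathbb E\max_{t\le T}\Big|\sum_Q\big(Z_Q(t)-\mathbb EZ_Q(t)\big)\Big|&\le2\,\mathbb E\max_{t\le T}\Big|\sum_Q\epsilon_QZ_Q(t)\Big|&&\text{[symmetrization]}\\&\le4\Big(\sum_{Q\text{ mixed}}\nu(Q)^2\Big)^{1/2}\le12\eta&&\text{[Doob's }L^2\text{ inequality].}\end{aligned}$$

Doob's inequality applies because, given the probes, the sums are partial sums of a sign series ordered by due time. The maximum over $t$ covers every drain time, including those that depend on the probes. Average over the path and add the errors from capping and from the short readings. This gives $\mathbb E\Delta\le14\eta$. ∎

### B.4 Theorem 4.2(b, c): the passive lower bound

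We use the instance of Section 5.1. Its durations fall as its thresholds rise, so no reading dominates another. With $\tau$ the drain time, write $\rho=\mathbb E[1-\gamma^\tau]$, so that $J_r=0.3+0.7\rho$. Put

$$G=\langle x,v\rangle/m,\qquad\alpha=\gamma^D\beta^{n-1}(1-\beta).$$

We have $\gamma^{t_0}\ge1-t_0/H\ge3/4$ and $1-\beta\ge\beta w/H\ge\beta/(8n)$. Together with (2) and $n\ge1/(4d)$, these give

$$\frac1{40m}\le\alpha\le\frac1n,\qquad\sigma n\ge\frac32.\tag{5}$$

**Firing on the peak.** The run above threshold $k$ starts at $w(k-X_k)$ and has length $D+2w(n-k)+w(X_k+Y_k)$. So reading $k$ fires exactly when $X_k=Y_k=1$, and then exactly during its descent slot. If the controller runs throughout, the cost of reading $k$, averaged over the coin $B_k$, is $\gamma^{t_0}\alpha X_ky_k$. The toll cost is $\gamma^{t_0}\sigma$. Also

$$\frac1n\sum_kX_ky_k=\frac{1+G}4.\tag{6}$$

**A policy that exhausts every budget.** Let $\pi^\star$ drain at step $t_0$ of the peak branch if $G>0$, and with probability $1/2$ if $G=0$. Otherwise it never drains. Give the peak branch probability $p=2d/(\gamma^{t_0}\sigma)\le4/9$. Since $\pi^\star$ passes half of the peaks, $J_0(\pi^\star)=d$.

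The vector $(x_jv_j)_j$ is uniform and independent of $v$, the decision is symmetric in its coordinates, and each $v_j$ is a fair sign. Hence the peak branch contributes the same amount $\zeta$ to every main cost. Moreover $\zeta\le p\gamma^{t_0}\alpha/4=d\alpha/(2\sigma)<d$.

Give the ramp probability $(d-\zeta)/(\gamma^{h_1-1}\sigma)$. This is at most $5/9$, because $\gamma^{h_1-1}\ge\gamma^{D+2t_0}\ge3/10$. The idle branch takes the remainder. Now $J_k(\pi^\star)=d$ for every reading.

**The toll reading passes the value test.** Consider the objective $\rho-J_0/\sigma$. On the peak, running adds to it before and after the toll and subtracts from it during the toll. Draining at $t_0$ and never draining give the same total, so both are optimal on every path. On the other branches, never draining is optimal. Thus $\pi^\star$ maximizes this objective and has $J_0=d$, so it attains $V_0$. Since it is safe, $V_0=V_U=J_r(\pi^\star)$.

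**A Lagrangian bound.** Define

$$\mathcal L=\rho-\lambda_0J_0-\frac1{\sigma n}\sum_{k=1}^nJ_k,\qquad\lambda_0=\frac1\sigma\Big(1-\frac\alpha{4\sigma}\Big).$$

By (2) and (5), $\lambda_0>1$. Since $\pi^\star$ exhausts every budget, each safe $\pi$ satisfies

$$\rho(\pi^\star)-\rho(\pi)\ge\mathcal L(\pi^\star)-\mathcal L(\pi).\tag{7}$$

Never draining maximizes $\mathcal L$ on the idle branch. It also does so on the ramp. There, running subtracts only during the $D$ firing steps, and never draining ties with draining just before them.

On the peak, running adds to $\mathcal L$ before $t_0$ and subtracts during the toll. It adds again afterwards, because at most one reading fires at a time and $\sigma n>1$. Let $E=\{\tau\ge t_1\}$. Outside $E$, a path contributes at most $1-\gamma^{t_0}$. On $E$, it contributes at most what never draining would. The coins $B_k$ are independent of $(x,v,\mathbf 1_E)$. Averaging over them and using (6), never draining exceeds $1-\gamma^{t_0}$ by

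$$\gamma^{t_0}\Big(1-\lambda_0\sigma-\frac{\alpha(1+G)}{4\sigma}\Big)=-\frac{\gamma^{t_0}\alpha}{4\sigma}\,G.$$

The policy $\pi^\star$ meets these bounds with equality. Since $G$ is symmetric,

$$\mathcal L(\pi^\star)-\mathcal L(\pi)\ \ge\ \frac{d\alpha}{2\sigma^2}\Big(\tfrac12\mathbb E|G|-\mathbb E_\pi[-G\mathbf 1_E]\Big).\tag{8}$$

Here and below, expectations are conditional on the peak branch.

**Small memory cannot predict $G$.** We have $\mathbb EG^2=1/m$ and $\mathbb EG^4\le3/m^2$, so Hölder's inequality gives $\mathbb E|G|\ge1/\sqrt{3m}$.

Let $\pi$ have $b\le m/24$ bits. Let $W$ be its memory on entering step $t_0$, or a special symbol if it has already drained. Since $m\ge64$, the entropy of $W$ is at most $(b+1)\ln2\le m/24$ nats. Put $\bar x=\mathbb E[x\mid W,\xi]$. Then

$$\begin{aligned}\tfrac12\mathbb E\|\bar x\|^2&\le\sum_jI(x_j;W\mid\xi)&&\text{[Pinsker's inequality]}\\&\le I(x;W\mid\xi)\le m/24&&\text{[independent coordinates].}\end{aligned}$$

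The event $E$ is determined by $(W,v,\xi)$. The vector $v$ is symmetric, is independent of $(x,W,\xi)$, and has $\mathbb Evv^\top=I$. Therefore

$$\mathbb E[-G\mathbf 1_E]=\frac{\mathbb E[-\langle\bar x,v\rangle\mathbf 1_E]}m\le\frac{\mathbb E|\langle\bar x,v\rangle|}{2m}\le\frac{\sqrt{\mathbb E\|\bar x\|^2}}{2m}\le\frac1{2\sqrt{12m}}.$$

Combining this with (7), (8), (2) and (5),

$$V_U-J_r(\pi)\ \ge\ \frac{0.7\,d\alpha}{4\sigma^2\sqrt{12m}}\ \ge\ \frac{0.7}{4\cdot49\cdot40\sqrt{12}\;d\,m^{3/2}}\ >\ \frac1{40000\,d\,m^{3/2}}.$$

This proves (b).

For (c), let $m^*=\min\{H/8,(40000\,d\varepsilon)^{-2/3}\}$. For small enough $c$, the hypotheses give $m^*\ge5/d\ge75$. The largest power of two $m\le m^*$ then meets the conditions of (b). Every acceptable controller for that instance needs more than $m/24\ge m^*/48$ bits. Part (a) gives the matching upper bound. ∎

### B.5 Theorem 4.3(a): the controlled upper bound

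Put $m=\lceil1/\eta\rceil$ and $R=\lceil\sqrt m\rceil$. We build a deterministic sketch with $\sum_{t<T}|\hat\kappa_t-\kappa_t|\le7/m$ on every path. Then $\Delta\le8\eta$, and Lemma S1 applies.

A reading of duration one needs no memory, and readings with $h_k>T$ are ignored. Group the others by $\ell<h_k\le R\ell$ for $\ell\in\{1,R,R^2,\dots\}$. There are $O(1+\log H/\log m)$ groups. It suffices to sketch each group with $O(m)$ bits and error $7/m$ after normalizing its weight to one.

Lay the group along $[0,1)$ as in Appendix B.3. Let $y_t$ be the total weight of its readings with threshold at most $z_t$. The reading at $x$ fires when $x<y_u$ throughout its window. Divide time into *blocks* of length $\ell$.

**Rounding the load.** Round each $y_t$ down to a multiple of $m^{-2}$. This changes the firing of $x$ on a window $[u,t]$ only if $x$ lies within $m^{-2}$ below the window's minimum. Since $h(x)>\ell$, that minimum is the minimum over one of the following:

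- the steps from $u$ to the end of its block;
- one of the $R$ full blocks preceding the block of $t$;
- the steps from the start of the block of $t$ to $t$.

The first case affects a set of $x$ of measure at most $m^{-2}$ for each $u$. The others affect measure at most $(R+1)m^{-2}$ for each $t$. As $t\ge u$, the discounted error is at most $(R+2)/m^2\le1/m$. From now on $y_t$ is the rounded load.

**Encoding a staircase.** Let $f$ be a nondecreasing integer function from an interval $I\subseteq[0,1)$ to $[j\ell,(j+1)\ell]$. Put $n=\lceil m|I|\rceil$ and split $I$ into $n$ equal parts. On each part, replace $f$ by its supremum, rounded up to the grid $\{j\ell+\lceil i\ell/n\rceil:0\le i\le n\}$. The result $\hat f\ge f$ is nondecreasing and is one of at most $4^n$ functions. Taking suprema raises the integral by at most $|I|\ell/n$, and so does rounding. Hence

$$\int_I(\hat f-f)\le2\ell/m.\tag{9}$$

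**The stack.** At a block boundary, let $u(x)$ be the start of the current run of steps with $y>x$, for those $x$ that have such a run. This function is nondecreasing. The sets $I_j=\{x:u(x)\text{ lies in block }j\}$ are consecutive intervals with endpoints on the $m^{-2}$ grid.

For each of the last $R$ blocks, we store the endpoints of $I_j$ and an encoded function $\hat u\ge u$ on it. For older blocks we store only the union of their intervals.

Within the current block we store two more objects. One is the minimum $y_{\min}$ of the load since the block began. The other is a *working code*, the encoding on all of $[0,1)$ of the run start clipped to the current block. After step $t$, a point $x\ge y_t$ is given start $t+1$. The working code can be updated online. Each part containing such a point is reset to the rounded value of $t+1$, and the other parts are unchanged.

At the end of the block, intersect all stored intervals with $[0,y_{\min})$. At most one is shortened without vanishing. If it carries a function, re-encode that function on the shorter interval. The new block's interval runs from the top of the surviving intervals to the latest load. Restrict the working code to it and re-encode.

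The intervals are disjoint, so the number of bits is at most

$$2\sum_j\lceil m|I_j|\rceil+2m+O(R\log m)=O(m).$$

**Error.** At step $t$, declare $x$ firing if $x<y_{\min}$, $x$ lies in a stored interval, and $\hat u(x)\le t-h(x)+1$. The last condition is automatic for the older blocks. Since $h(x)>\ell$, true firing is the same condition with $u$ in place of $\hat u$. So an error requires

$$u(x)\le t-h(x)+1<\hat u(x).$$

Charge this error to the encoding that raised $\hat u(x)$ past $t-h(x)+1$. An encoding that raises $\hat u(x)$ by $a$ is charged for at most $a$ steps at that $x$, none earlier than its block boundary. Each boundary has at most three encodings: the finished working code, its restriction, and the shortened interval. By (9), the discounted error is at most

$$\sum_{j\ge1}(1-\gamma)\gamma^{j\ell}\cdot\frac{6\ell}m\le\frac6m.$$

Adding the error from rounding the load gives $7/m$. ∎

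### B.6 Theorem 4.3(b, c): the controlled lower bound

We use the instance of Section 5.2. The durations at scale $j$ lie in $[2w_j,2nw_j]$, and $2nw_j<w_{j+1}$. So durations fall as thresholds rise, and no reading dominates another. Also $H/8\le T_1\le H/4$ and $\gamma^{T_1}\ge3/4$.

**Firing on the quiz.** Fix a reading $(j,k)$ and a cycle of length $w_{j+1}$ that starts at a multiple of $w_{j+1}$. At the cycle's start, the load is below the threshold. At steps not divisible by $w_j$, it is at least the threshold. Among the remaining steps, it is below the threshold before this reading's write and after its read, and at least the threshold between them.

Let $X$ be the bit written and $Y$ the answer read. Relative to the cycle, the run between the write and the read starts at $w_j(k-X)+1$ and ends just before $w_j(2n+1-k+Y)$. Its length is $w_j(2n+1-2k+X+Y)-1$. Every other run is shorter than $w_j$. Hence the reading fires exactly when $X=Y=1$, and then exactly during the $w_j$ bonus steps.

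**A Lagrangian bound.** Give the ramp probability $d/(\gamma^{h_1-1}\sigma)\le2/9$, where $h_1\le H/4$ is the longest duration. Let $\pi^\star$ never drain and always answer $Y=1-X$. Every cost of $\pi^\star$ equals $d$. With $\mathcal L=J_r-\frac1{\sigma K}\sum_{k\in U}J_k$, each safe $\pi$ therefore has

$$V_U-J_r(\pi)\ge\mathcal L(\pi^\star)-\mathcal L(\pi).$$

As in Appendix B.4, never draining maximizes $\mathcal L$ on the ramp. On the quiz, a read contributes $Y(\tfrac12-X)/(\sigma K)$ times the discounted length of its $w_j$ steps. That length is at least $3w_j/(4H)$.

Index by $i$ the written bits with $k\le n/2$. Let $w_{(i)}$ be the place value of bit $i$, and let $e_i$ be the probability that its answer differs from $1-X$. Put $N=\sum_iw_{(i)}$ and $\bar e=\sum_iw_{(i)}e_i/N$. Then

$$N=\frac{LT_1n}{2(2n+1)}\ge\frac{LT_1}5,\qquad V_U-J_r(\pi)\ge\frac79\cdot\frac1{2\sigma K}\cdot\frac3{4H}\,N\bar e.\tag{10}$$

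**Small memory forces errors.** Call a bit *pending* at step $t$ if it was written before $t$ and its answer is chosen at $t$ or later. Bit $i$ is pending for at least $(n+1)w_{(i)}-1\ge nw_{(i)}$ steps.

Fix $t$, and condition on the seed and on all bits written from $t$ on. The pending bits remain independent and uniform. Their answers are determined by $(W_t,s_t)$, which takes at most $2^{b+L+1}$ values. Write $\mathrm{ent}$ for binary entropy in bits. Fano's inequality and subadditivity of entropy give

$$\sum_{i\text{ pending at }t}\big(1-\mathrm{ent}(e_i)\big)\le b+L+1\le nL/10,$$

where we used $b\le nL/20$ and $n\ge40$. Sum over $t<T_1$ and use the concavity of $\mathrm{ent}$:

$$nN\big(1-\mathrm{ent}(\bar e)\big)\le T_1nL/10\le nN/2.$$

So $\mathrm{ent}(\bar e)\ge1/2$, which forces $\bar e>1/10$. Substituting this, $N\ge LH/40$, $K=nL$ and $\sigma\le7d$ into (10) gives a loss greater than $1/(9600\,dn)$. This proves (b).

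For (c), take the largest even $n\le1/(9600\,d\varepsilon)$ and $L=\lfloor\log(H/4)/\log(2n+1)\rfloor$. For small enough $c$, the conditions of (b) hold, with $n=\Omega(1/(d\varepsilon))$ and $L=\Omega(\log H/\log(1/(d\varepsilon)))$. Every acceptable controller for that instance needs more than $nL/20$ bits. Part (a) gives the matching upper bound. ∎
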